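\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Existence Criteria for Unbiased Sample Gradients\\ of Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Whether the derivative of a simulated trajectory is an unbiased estimate of a
performance gradient depends on how the trajectory is generated. We study which
networks can be generated so that it is unbiased. For networks with a bounded
number of events and regular intensities, a necessary and sufficient condition
is given for the existence of an unbiased sample gradient with a finite $p$th
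moment. The critical value of $p$ is always one of $\infty,2,3/2,4/3,\ldots$
Every finite irreducible Markovian network, whatever its customer classes,
priorities and blocking rules, is shown to have an unbiased and strongly
consistent sample gradient. For some simple multiclass queues, however, every
unbiased sample gradient has exponentially growing variance, and no algorithm
can decide whether a given finite network has an efficient one.
\end{abstract}

\section{Introduction}

Infinitesimal perturbation analysis (IPA) estimates the gradient of a
performance measure by differentiating one simulation run with the random
numbers held fixed. Krivulin \cite{Kriv93} proved that this estimate is unbiased
for activity networks, reliability networks and single-class queueing networks.
His proof represents their event times through the operations $\max$, $\min$
and $+$, which makes them Lipschitz functions of the parameter.

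With several customer classes, with blocking, or with a parameter in the
routing, the usual simulation is discontinuous, and its derivative is in general
biased \cite{Heid88,Glas91}. This may be a fault of the simulation rather than
of the network. Glasserman \cite{Glas92} found another construction, with an
unbiased derivative, for Markov chains in which any two states with a common
immediate predecessor have a common immediate successor. Outside such sufficient
conditions, one adds a correction term to the derivative \cite{Wolf15} or accepts
a bias \cite{Vila26}. It has remained unknown, as far as we are aware, which
networks can be simulated so that IPA itself is correct, and how accurate it can
then be.

In this paper we show that these questions are governed by a homotopy relation
between event sequences. Section~\ref{sec:net} describes two classes of
networks, terminating and Markovian. Section~\ref{sec:equ} introduces the
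relation and proves two technical lemmas about it.

Section~\ref{sec:est} defines the estimates under study.

The main results are in Section~\ref{sec:main}. For a terminating network,
Theorem~\ref{thm:crit} gives the exact condition for an unbiased estimate with a
finite $p$th moment to exist. It yields a converse to the approach of
\cite{Kriv93}: finite variance is attainable throughout an interval only if the
network has Lipschitz representations. It also yields the best possible order of
the common random number method. Theorem~\ref{thm:pos} constructs an unbiased
and strongly consistent estimate for every Markovian network, and
Theorem~\ref{thm:neg} gives a lower bound valid for all constructions.

In Section~\ref{sec:app} we find the critical moment of a multiclass queueing
line, treat networks with infinite buffers, and prove that the existence of an
efficient estimate is undecidable.

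\section{Stochastic Networks and Their Performance Measures}\label{sec:net}

We describe a network by its state graph. This is a finite directed graph
without loops, with a set of states $\mathbf S$ and an initial state $o$ from
which every state can be reached. A trajectory is a right-continuous step
function $X(t)$ which starts at $o$ and jumps along arcs. It is given by its
\emph{walk} $(x_0,x_1,\ldots)$ and its \emph{holding times} $a_0,a_1,\ldots$

The law of the trajectory depends on a parameter $\theta$ in a compact interval
$\Theta$. We write $\partial$ for the derivative at an interior point of
$\Theta$; the components of a gradient can be treated one at a time. The norm
$|\cdot|$ is the sum of absolute values. Positive constants, which may change
from line to line, are denoted by $C$ and $c$.

Performance is measured through the \emph{occupation times}
$$
\ell_x(t)=\int_0^t 1_{[X(s)=x]}\,ds .
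$$
Utilizations and average queue lengths over $[0,t]$, for instance, are linear
combinations of them.

\subsection{Terminating Network}

In a terminating network the graph is acyclic and has exactly one state $z$
without outgoing arcs. Suppose that the states $x_0,\ldots,x_i$ have been visited
for the times $a_0,\ldots,a_i$, the last visit being still in progress. The
intensity of a jump along an arc $(x_i,y)$ may depend on all these data. We
assume that it is a \emph{regular} function of $(\theta,a_0,\ldots,a_i)$: it is
continuously differentiable, has bounded first derivatives, and lies between two
positive constants.

This covers discrete event systems with regular hazard rates and routing
probabilities which are stopped after a bounded number of events, the event
counts being part of the state. Service times need not be exponential. For a
terminating network, the occupation times are understood to be the total times
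$\ell=(\ell_x(\infty))_{x\ne z}$. The completion time is $|\ell|$.

\begin{example}\label{ex:routes}
A job waits in $o$ and then takes one of two disjoint routes, with probabilities
$\theta$ and $1-\theta$. Each route has $K$ stations and ends in $z$. All holding
times are standard exponential.
\end{example}

\subsection{Markovian Network}

In a Markovian network the graph is strongly connected and has at least two
states. Each arc has a positive rate $q_\theta(x,y)$, continuously differentiable
in $\theta$. We put $q_\theta(x)=\sum_yq_\theta(x,y)$ and denote the stationary
distribution by $\pi_\theta$. For a function $r$ on $\mathbf S$, the sample and
steady-state performance measures are
$$
f_T=\frac1T\int_0^Tr(X(t))\,dt,\qquad F(\theta)=\sum_x\pi_\theta(x)r(x).
$$

\begin{example}\label{ex:line}
There are $N\ge2$ distinct customers. Customer $i$ rests for an exponential time
of rate $\mu_i$, passes through $K$ single-server first-come, first-served
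stations in series, and rests again. Service times are exponential, with rates
which may depend on the customer and the station. A state lists the customers at
each station in order. In the state $o$ all customers rest.
\end{example}

\section{Equivalence Relations for the Networks}\label{sec:equ}

A trajectory can change its walk continuously only when some holding times
shrink to zero. We classify such changes by the number of times which must vanish
together.

\begin{definition}
Let $k\ge1$. A \emph{$k$-move} replaces a subwalk with at most $k+1$ arcs by a
walk with the same ends and at most $k+1$ arcs. Walks with no arcs are allowed.
Walks connected by a sequence of $k$-moves are \emph{$k$-equivalent}, and the
equivalence classes are called \emph{$k$-classes}. A Markovian network is
\emph{$k$-contractible} if, for each $x$, all walks from $x$ to $o$ are
$k$-equivalent.
\end{definition}

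For example, the interchange of two commuting events is a $1$-move, and so is the
cancellation of a step followed by its reverse. For $k=1$ the relation is close
to the homotopy of directed graphs studied in \cite{Grig14}. We put
$$
p_1=\infty,\qquad p_k=k/(k-1)\quad(k\ge2).
$$

Two distances between trajectories will be used. The first is
$$
d_T(X,Y)=\max_x\,\sup_{t\le T}|\ell_x(t;X)-\ell_x(t;Y)|.
$$
For the second, write a trajectory as a list of visits $(x_i,a_i)$. Visits of
length zero may be inserted or deleted, and adjacent visits to one state may be
merged or split, at no cost. Changing a holding time by $\delta$ costs $|\delta|$.
Let $\Delta(X,Y)$ be the infimum of the costs of transforming $X$ into $Y$. A
change of cost $|\delta|$ alters each $\ell_x(t)$ by at most $|\delta|$, and so
$d_T\le\Delta$.

With $k$ fixed, call a trajectory \emph{$\eps$-sparse} if no time interval of
length $\eps$ contains more than $k+1$ of its jumps. If this fails, then $k+1$
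consecutive holding times are all at most $\eps$. Since the intensities are
bounded,
\begin{equation}\label{eq:sparse}
\Prob\{X\text{ is not $\eps$-sparse}\}\le C\eps^{k+1}
\end{equation}
in a terminating network. For a Markovian network observed on $[0,T]$, $T\ge1$,
the same holds with the bound $CT\eps^{k+1}$.

\begin{lemma}\label{lem:rigid}
Let $X$ and $Y$ be $\eps$-sparse on $[0,T]$, and let $d_T(X,Y)<\eps/(8k+12)$.
Then each subinterval of length $\eps/2$ contains a time at which $X(t)=Y(t)$.
Whenever $X(t)=Y(t)$, $t\le T$, the walks of $X$ and $Y$ up to time $t$ are
$k$-equivalent.
\end{lemma}

\begin{proof}
The jumps of $X$ and $Y$ divide an interval of length $\eps/2$ into at most
$2k+3$ parts. If $X\ne Y$ on the longest part, then some difference
$\ell_x(\cdot\,;X)-\ell_x(\cdot\,;Y)$ changes on it by at least $\eps/(4k+6)$.
This contradicts the bound on $d_T$.

Given $t$ with $X(t)=Y(t)$, we can therefore find times $0=t_0<\cdots<t_m=t$,
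with gaps of at most $\eps$, at which $X$ and $Y$ agree. Between two such times
each trajectory makes at most $k+1$ jumps. Hence $m$ moves turn one walk into the
other.
\end{proof}

The next lemma carries out a move continuously without disturbing the law of the
holding times.

\begin{lemma}\label{lem:move}
Let finite walks $w$ and $w'$ differ by a $k$-move. There is a random curve
$a(s)$ of holding times, for $w$ when $s\in[0,1]$ and for $w'$ when $s\in[1,2]$,
whose two values at $s=1$ describe the same trajectory, and such that:
\begin{list}{}{}
\item[{\rm(i)}] the holding times are independent and standard exponential at
$s=0$, at $s=2$, and at an independent uniform point of either half;
\item[{\rm(ii)}] on each half, $a(s)$ is smooth except at finitely many points, and
$$
|a(s')-a(s)|\le2Z\min\{|s'-s|^{1/k},\ U(s)^{1/k-1}|s'-s|\}.
$$
Here $Z$ is a gamma variable of shape at most $k+1$, and $U(s)$ is uniform on
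$[0,1]$ when $s$ is an independent uniform point of the half.
\end{list}
\end{lemma}

\begin{proof}
For $s,v\in[0,1]$, put $\psi(s,v)=s$ if $s\le v$, and $\psi(s,v)=1-|2s-1-v|$
otherwise. For each $v$ this function of $s$ goes from $0$ to $v$, has Lipschitz
constant $2$, and preserves the uniform distribution.

Let the replaced subwalk have $j\le k$ interior visits. If $j\ge1$, a vector of
$j$ independent exponentials can be written as $V^{1/j}Zd$, where $V$ is uniform
on $[0,1]$, $Z$ is gamma of shape $j+1$, $d$ is uniform on the unit simplex, and
the three are independent. On the first half, let the interior holding times be
$\psi(1-s,V)^{1/j}Zd$, and keep the others equal to independent exponentials. On
the second half, let the $j'$ new interior times be $\psi(s-1,V')^{1/j'}Z'd'$,
with new independent variables. If $j=0$ or $j'=0$, nothing varies on that half.

If the new subwalk has no arcs, two visits merge at $s=1$ into one, whose length
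$Z'$ is gamma of shape $2$. In this case give that visit the length
$(1-\psi(s-1,V'))Z'$ on the second half. If the old subwalk has no arcs, reverse
this construction.

Property (i) follows from the invariance of the uniform distribution. For (ii),
take the value of $\psi$ as $U$, and use the inequality
\begin{equation}\label{eq:root}
|v^{1/j}-u^{1/j}|\le\min\{|v-u|^{1/j},\ u^{1/j-1}|v-u|\},\qquad u>0,\ v\ge0,
\end{equation}
which follows from concavity.
\end{proof}

\section{Representations and Estimates of Gradient}\label{sec:est}

A \emph{representation} of a network is a family of trajectories $X^\theta$,
defined on one probability space and having the prescribed law for each $\theta$.
When only one value of $\theta$ is of interest, the family need only be defined
near it. Any simulation procedure with its random numbers held fixed is a
representation.

\begin{definition}\label{def:unb}
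A representation is \emph{unbiased at $\theta$} if each finite vector $L$ of
occupation times has w.p.~1 an integrable derivative at $\theta$, and
$$
\partial\,\E\varphi(L)=\E[\nabla\varphi(L)\cdot\partial L]
$$
for every smooth function $\varphi$ with bounded gradient.
\end{definition}

Thus one differentiated run has to serve all smooth performance measures. The
sufficient condition used in \cite{Kriv93} is membership in the class
$\mathcal D$. A random function belongs to $\mathcal D$ if it is differentiable
w.p.~1 at each $\theta$ and has an integrable Lipschitz constant.

\begin{example}
Let $K=1$ in Example~\ref{ex:routes}, and call the two stations $A$ and $B$. If
the route and the holding times are sampled separately, then $\partial\ell_A=0$,
although $\E\ell_A=\theta$. Instead, take one uniform variable $V$ and put
$$
\ell_A=\Bigl(\ln\frac\theta V\Bigr)^+,\qquad
\ell_B=\Bigl(\ln\frac{1-\theta}{1-V}\Bigr)^+ .
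$$
The law is unchanged, and both functions belong to $\mathcal D$ for
$\Theta\subset(0,1)$. We shall see that nothing of this kind exists for $K=2$.
\end{example}

Definition~\ref{def:unb} is a weak form of the transport equation, whose
connection with sample gradients is developed in \cite{Jank18}. It is noted in
\cite[Proposition~A.1]{HeWu26} that this equation cannot change the mass of an
isolated point. Our lower bounds concern connected supports, and adapt the
classical argument that sets of large codimension have zero capacity.

As a tool we also use the likelihood ratio formula $\partial\,\E f=\E[fS]$, where
$f$ is a bounded functional of the trajectory and $S$ is the score. In a
terminating network $|S|\le C(1+|\ell|)$, so that $\E S^2\le C$. In a Markovian
network the score $S_T$ of the trajectory on $[0,T]$ is a martingale with
$\E S_T^2\le CT$.

\section{Existence of Unbiased Estimates}\label{sec:main}

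We begin with terminating networks. Let $g_\theta(w,a)$ be the joint density of
the walk $w$ and the holding times $a$, and let $P_\theta(w)$ be its integral over
$a$.

\begin{lemma}\label{lem:inv}
Fix $w$. Let $b(\theta,a)$ be continuously differentiable, vanish for large $|a|$,
and satisfy $|b|\le g_\theta(w,\cdot)/2$. Then the law with density proportional
to $g_\theta(w,\cdot)-b$ is the law of a random vector $a(\theta)$ which is
continuously differentiable in $\theta$, and $\sup_\theta|\partial a|$ has all
moments.
\end{lemma}

\begin{proof}
Let $\rho_i$ be the hazard rate of $a_i$ given $a_0,\ldots,a_{i-1}$ under this
law. We check that it is regular. First let $b=0$. Denote by $\bar q$ the total
intensity in $x_i$. Let $R$ be the intensity of the jump to $x_{i+1}$, multiplied
by the conditional probability of following the rest of $w$ after this jump.
Backward induction on $i$ shows that $R$ is regular. Suppressing the other
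arguments, we have
$$
\frac1{\rho_i(a_i)}=\int_0^\infty\frac{R(a_i+u)}{R(a_i)}
\exp\Bigl(-\int_{a_i}^{a_i+u}\bar q\Bigr)du,
$$
and so $\rho_i$ is regular. Subtracting $b$ changes $\rho_i$ only on a compact
set, and leaves it positive and continuously differentiable.

Now take independent exponentials $\zeta_i$ and solve the equations
$\int_0^{a_i}\rho_i=\zeta_i$ in succession. Then $a_i\le C\zeta_i$ and
$|\partial a_i|\le C\zeta_i(1+\sum_{j<i}|\partial a_j|)$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:crit}
Let $k\ge1$ and $p_{k+1}\le p<p_k$. A terminating network has a representation
which is unbiased at $\theta_0$ and satisfies $\E|\partial\ell|^p<\infty$ there if
and only if
\begin{equation}\label{eq:crit}
\partial P_\theta(\mathcal K)\big|_{\theta=\theta_0}=0
\quad\text{for every $k$-class $\mathcal K$ of walks from $o$ to $z$.}
\end{equation}
\end{theorem}

\begin{proof}
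\emph{Necessity.} List all states in an order compatible with the arcs, giving
the unvisited ones the holding time zero. This shows that
$\Delta(X,Y)\le|\ell(X)-\ell(Y)|$. By Lemma~\ref{lem:rigid}, the vectors $\ell$ of
$\eps$-sparse trajectories in $\mathcal K$ are at distance at least $c\eps$ from
those of $\eps$-sparse trajectories outside $\mathcal K$. By mollification, choose
a smooth $\varphi_\eps$ with values in $[0,1]$ and
$|\nabla\varphi_\eps|\le C/\eps$, equal to $1$ near the first set and to $0$ near
the second.

Let $B_\eps$ be the event that the trajectory is not $\eps$-sparse. Outside
$B_\eps$ we have $\varphi_\eps(\ell)=1_{\mathcal K}$ and
$\nabla\varphi_\eps(\ell)=0$. Hence, uniformly in $\theta$,
\begin{equation}\label{eq:approx}
|\partial\,\E\varphi_\eps(\ell)-\partial P_\theta(\mathcal K)|
\le\E[|S|;B_\eps]\to0\qquad(\eps\to0).
\end{equation}
On the other hand, unbiasedness, H\"older's inequality and (\ref{eq:sparse}) give
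$$
|\partial\,\E\varphi_\eps(\ell)|
\le C\eps^{(k+1)(1-1/p)-1}\,\bigl(\E[|\partial\ell|^p;B_\eps]\bigr)^{1/p}
$$
at $\theta_0$. The power of $\eps$ is nonnegative because $p\ge p_{k+1}$, and the
last factor tends to zero. This proves (\ref{eq:crit}).

\emph{Sufficiency.} Take independent variables $\xi_x$, $x\ne z$, with a smooth
density supported in $[1,2]$. Let $b_w$ be the joint density of those with $x$ on
the walk $w$. For each $k$-class, choose a finite sequence containing all its
walks, in which consecutive terms differ by a $k$-move.

From this sequence we form a continuous curve $Y(s)$ of vectors $\ell$, made of
pieces of unit length. For each term $w$ there is a resting piece, on which the
coordinates are $\xi_x1_{[x\in w]}$. For each move there are two pieces. On the
first, the holding times of the replaced interior states are multiplied by
$(1-u)^{1/k}$, where $u\in[0,1]$ is the position in the piece. On the second, the
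new interior states have the times $u^{1/k}\xi_x$.

At a uniform point of a piece, the holding times have a bounded density with
compact support. Indeed, suppose that $j\le k$ coordinates, among them $a_x$, are
scaled by $u^{1/k}$. Then the density is at most
$$
C\int_{(a_x/2)^k}^{a_x^k}u^{-j/k}\,du\le Ca_x^{k-j}.
$$
Let $t_w$ be the sum of these densities over the pieces with walk $w$, and choose
a smooth compactly supported function $\chi_w\ge t_w$. With
$\delta_w=P_\theta(w)-P_{\theta_0}(w)$, write
\begin{equation}\label{eq:mix}
g_\theta(w,\cdot)=[\eta t_w+\delta_wb_w]+\eta[\chi_w-t_w]
+[g_\theta(w,\cdot)-\eta\chi_w-\delta_wb_w].
\end{equation}
For a small $\eta>0$ and $\theta$ near $\theta_0$, we have $|\delta_w|\le\eta/2$,
and Lemma~\ref{lem:inv} applies to the third term. The second term does not depend
on $\theta$. The mass of the third term is constant, and so is the total mass of
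the first terms over all $w$. We may thus select, with probabilities independent
of $\theta$, either a second term, or a third term, or the sum of the first terms.
Only this sum remains to be represented.

Place the curves of all classes side by side on one interval. Give each piece the
mass $\eta$, and add $\delta_w$ to the mass of one resting piece of each $w$.
Spread each mass uniformly over its piece, normalize, and obtain a point
$s(\theta)$ with this law by inversion of one uniform variable. Then
$Y(s(\theta))$ has the required law. The function $s(\theta)$ has a nonrandom
Lipschitz constant and is differentiable w.p.~1 at each $\theta$.

By (\ref{eq:crit}), the points $s(\theta_0)$ and $s(\theta_0+h)$ belong to
different classes with probability $o(h)$. Since $Y$ is bounded, this event does
not affect derivatives of expectations. Outside it, (\ref{eq:root}) gives
\begin{equation}\label{eq:tour}
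|Y(s(\theta_0+h))-Y(s(\theta_0))|\le C\min\{|h|^{1/k},\ \delta^{1/k-1}|h|\},
\end{equation}
where $\delta$ is the distance from $s(\theta_0)$ to the ends of its piece. (If
the other point is in another piece, then $\delta\le C|h|$, and the second bound
follows from the first.) The variable $\delta$ is uniform on $[0,1/2]$, so that
$\delta^{1/k-1}$ has a finite $p$th moment for $p<p_k$. Dominated convergence
completes the proof.
\end{proof}

The classes become coarser as $k$ grows, and for large $k$ there is only one.
Therefore every terminating network has an unbiased representation. If $k$ is the
least number satisfying (\ref{eq:crit}), a finite $p$th moment is attainable
exactly when $p<p_k$. In Example~\ref{ex:routes} the two walks are $k$-equivalent
exactly when $k\ge K$, and the critical moment is $p_K$.

\begin{corollary}\label{cor:D}
For a terminating network and an open interval of parameters, the following are
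equivalent:
\begin{list}{}{}
\item[{\rm(i)}] near each $\theta$ there is a representation with $\ell\in\mathcal D$;
\item[{\rm(ii)}] at each $\theta$ there is an unbiased representation with
$\E|\partial\ell|^2<\infty$;
\item[{\rm(iii)}] the probabilities of the $1$-classes do not depend on $\theta$.
\end{list}
\end{corollary}

\begin{proof}
Conditions (ii) and (iii) are equivalent by the theorem. Under (iii), the point
$s(\theta)$ in its proof never changes class, and $Y$ is Lipschitz on each class.
This gives (i). Assume (i), and cover a compact interval on which the
representation is defined by a grid of step $h$. By (\ref{eq:sparse}) with $k=1$,
all trajectories on the grid are $h^{2/3}$-sparse with probability $1-O(h^{1/3})$.
With probability tending to $1$, neighbouring trajectories are also at distance
less than $h^{2/3}/20$. By Lemma~\ref{lem:rigid}, the walks at the two ends of the
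interval are $1$-equivalent w.p.~1, which implies (iii).
\end{proof}

In \cite{Kriv93}, random routing is handled by conditioning on a routing table
whose law is free of $\theta$. The corollary shows that such an object must be
present whenever IPA has finite variance: its role is played by the $1$-class.

The criterion also settles how well common random numbers can work. The usual
couplings of runs at $\theta$ and $\theta+h$ have a mean square difference
$O(h^2)$ under Lipschitz conditions \cite{GlYa92}, and $O(|h|)$ in general
\cite{Ande12}.

\begin{corollary}\label{cor:crn}
Let $k\ge2$. Suppose that the probabilities of the $k$-classes are constant near
$\theta_0$, while that of some $(k-1)$-class has a nonzero derivative at
$\theta_0$. As $h\to0$, the infimum of
$\E|\ell(\theta_0+h)-\ell(\theta_0)|^2$ over all couplings is of exact order
$h^2\ln(1/|h|)$ if $k=2$, and $|h|^{1+2/k}$ if $k\ge3$.
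\end{corollary}

\begin{proof}
The upper bounds follow by integrating the square of (\ref{eq:tour}) over
$\delta$; the other terms of (\ref{eq:mix}) contribute $O(h^2)$.

For the lower bounds, let $D$ be the distance between the coupled vectors, and
define $\varphi_\eps$ and sparseness with $k-1$ in place of $k$. By
(\ref{eq:approx}), the two expectations of $\varphi_\eps$ differ by at least $c|h|$
for all small $\eps$ and $h$. The two values of $\varphi_\eps$ differ by at most
$\min\{1,CD/\eps\}$. They agree unless one trajectory is not sparse or
$D\ge c\eps$, and this event has probability at most $C\eps^k+C\eps^{-2}\E D^2$.
Taking for $\eps$ a small multiple of $|h|^{1/k}$, we get
$\E D^2\ge c|h|^{1+2/k}$.

For $k=2$ we may assume $\E D^2\le|h|$. The event then has probability at most
$C\eps^2$ for $\eps\ge|h|^{1/4}$. Let $D^*$ be the decreasing rearrangement of $D$
on $[0,1]$. We obtain $\int_0^{C\eps^2}D^*\ge c|h|\eps$, that is,
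$$
\frac1u\int_0^uD^*\ge c|h|u^{-1/2},\qquad C|h|^{1/2}\le u\le c.
$$
By Hardy's inequality, the integral of the square of the left side is at most
$4\E D^2$. This gives the logarithm.
\end{proof}

We turn to Markovian networks. Their cycles contain an unbounded number of events,
so the finite curve used above has to be replaced by an infinite tree.

\begin{lemma}\label{lem:tree}
Consider a Markov chain on a finite graph, with positive continuously
differentiable rates, which starts at $o$ and stops in an absorbing state $z$
accessible from all states. Suppose that, for each $x$, all walks from $x$ to $z$
are $k$-equivalent. Then there are a representation and random variables
$\lambda_\theta$, with $\E\lambda_\theta^p<\infty$ for $p<p_k$, such that the
following hold w.p.~1 for each $\theta$:
\begin{list}{}{}
\item[{\rm(i)}] $\Delta(X^{\theta'},X^\theta)\le\lambda_\theta|\theta'-\theta|$
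for all $\theta'$;
\item[{\rm(ii)}] near $\theta$ the walk is constant and the holding times are
differentiable, and $\sum_i|\partial a_i|\le\lambda_\theta$ at $\theta$.
\end{list}
For $k=1$, the variable $\lambda_\theta$ does not depend on $\theta$. The infimum
over $\theta$ of the absorption time is positive with positive probability.
\end{lemma}

\begin{proof}
\emph{The tree.} For each $x$, fix a walk $\gamma_x$ from $x$ to $z$. For each arc
$(x,y)$, fix a sequence of $k$-moves from $\gamma_x$ to $(x,y)\gamma_y$. We build a
tree of unit segments, each labelled by a walk from $o$ to $z$. It has a node for
every walk $v$ which starts at $o$. A root segment, labelled $\gamma_o$, leads to
the node $(o)$. If $v$ ends at $x$, a branch joins the node $v$ to each node
$v(x,y)$. This branch follows the fixed moves from $v\gamma_x$ to
$v(x,y)\gamma_y$. It has two segments for each move, labelled by the walks before
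and after the move, and a last segment labelled $v(x,y)\gamma_y$.

Attach holding times to all points of the tree. On the root segment they are
constant, independent and standard exponential. On the two segments of a move they
follow the curve of Lemma~\ref{lem:move}, sampled conditionally on its initial
value. On the last segment of a branch they are constant. By induction, they are
independent standard exponentials at a uniform point of any segment.

\emph{The masses.} Let $P_\theta(v)$ be the probability that the walk of the chain
begins with $v$, and let $|v|$ be the number of arcs of $v$. Each walk $w$ from $o$
to $z$ labels the segment ending at the node $w$. The number $\kappa(w)$ of
segments it labels is bounded, since a label on a branch from $v$ consists of $v$
and one of finitely many endings. Give a segment $e$ with label $w$ the mass
$m(e)=P_\theta(w)/\kappa(w)$. Let $M(e)$ be the total mass of $e$ and its
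descendants.

The number of jumps before absorption has an exponential tail, uniformly in
$\theta$ and in the starting state. Also $|\partial P_\theta(v)|\le C|v|P_\theta(v)$.
Summing over the extensions of $v$, we find, for $e$ on a branch from $v$, that
$M(e)$ is continuously differentiable and
$$
cP_\theta(v)\le m(e)\le M(e)\le CP_\theta(v),\qquad
|\partial m(e)|+|\partial M(e)|\le C(1+|v|)P_\theta(v).
$$
For a segment $e$ and its child $e'$, put
$$
\beta(e)=\frac{m(e)}{M(e)},\qquad\tau(e')=\frac{M(e')}{M(e)-m(e)}.
$$
Then $\beta(e)\ge c$ and $\tau(e')\ge c$, and $1-\beta(e)\ge c$ if $e$ has a child.
If $e$ has depth $n$, the derivatives of these numbers are $O(n+1)$.

\emph{A random point of the tree.} Take standard exponentials $\sigma$ and
$\zeta_e$, independent of each other and of the holding times. Put
$\alpha_n=1-(n+2)^{-2}$, so that $\prod_{n\ge0}\alpha_n=1/2$. We define numbers
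$\sigma_e\ge0$, starting with $\sigma_e=\sigma$ on the root segment, of depth $0$.
If $e$ has depth $n$ and has children, let
$\bar\sigma_e=(\sigma_e+\ln(1-\beta(e)))^+$. For an only child put
$\sigma_{e'}=\bar\sigma_e$. Otherwise put
$$
\sigma_{e'}=\min\Bigl\{\frac{\bar\sigma_e}{\alpha_n},
\frac{\eta_{e'}}{1-\alpha_n}\Bigr\},\qquad
\eta_{e'}=(1-\tau(e'))\Bigl(\min_{e''\ne e'}\frac{\zeta_{e''}}{\tau(e'')}
-\frac{\zeta_{e'}}{\tau(e')}\Bigr)^+,
$$
where $e''$ runs over the other children. Finally, let
$u_e=\min\{1,(1-\exp(-\sigma_e))/\beta(e)\}$.

The segments with $\sigma_e>0$ form a path from the root, and $u_e=1$ on all of
them but the last. Since $\sigma_{e'}\le(\sigma_e-c)^+/\alpha_n$, this path has at
most $n_*=\lceil C(1+\sigma)\rceil$ segments, whatever $\theta$ is. Let $s(\theta)$
be the point at distance $u_e$ along its last segment $e$.

We claim that $\Prob\{\sigma_e>0\}=M(e)$, and that $\sigma_e$ is standard
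exponential given this event. If this holds for $e$, then $\bar\sigma_e>0$ with
probability $M(e)-m(e)$. Independently, $\eta_{e'}>0$ with probability $\tau(e')$.
By lack of memory, both variables are standard exponential when positive. Their
scaled minimum is then exponential of rate $\alpha_n+(1-\alpha_n)=1$, and the claim
follows by induction. Consequently, $s(\theta)$ lies in $e$ with probability
$m(e)$ and is uniform there.

Let $X^\theta$ have the label at $s(\theta)$ as its walk, and the times attached to
$s(\theta)$, divided by the rates $q_\theta(x_i)$, as its holding times. It has
the required law.

\emph{The bounds.} Let $\Xi-1$ be the largest of the variables $\zeta_e$, the
variables $Z$ of Lemma~\ref{lem:move}, and the total holding times at the ends of
segments, down to depth $n_*+1$. Down to depth $n\ge1$ there are at most $C^n$ such
variables, each gamma of shape $O(n)$, and they are independent of $\sigma$. Hence
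$\Xi$ has all moments.

If $L_e$ is the Lipschitz constant of $\sigma_e$ in $\theta$, then
$$
L_{e'}\le\frac{L_e+C(n+1)}{\alpha_n}+C(n+2)^3\Xi\qquad(n\le n_*).
$$
Thus each $u_e$ has a Lipschitz constant of at most $Cn_*^4\Xi$. The distance in
the tree between $s(\theta)$ and $s(\theta')$ is
$$
D=\sum_e|u_e(\theta)-u_e(\theta')|\le Cn_*^5\Xi|\theta'-\theta|.
$$

Let $\delta$ be the distance from $s(\theta)$ to the ends of its segment. Let $U$
be the variable of Lemma~\ref{lem:move} at $s(\theta)$, with $U=1$ on constant
segments. If $s(\theta')$ lies in the same segment, the attached times change by
at most $2\Xi U^{1/k-1}D$. Otherwise $D\ge\delta$, and on each of the at most
$2n_*$ segments crossed they change by at most
$2\Xi D^{1/k}\le2\Xi\delta^{1/k-1}D$. The change in the rates $q_\theta(x_i)$ costs
at most $C\Xi|\theta'-\theta|$. This proves (i) with
$$
\lambda_\theta=Cn_*^6\,\Xi^2\min\{U,\delta\}^{1/k-1}.
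$$
As $\Prob\{\min(U,\delta)\le u\}\le3u$, H\"older's inequality gives the moments.

At a fixed $\theta$, the ties which could affect $s(\theta)$ have probability zero,
and $s(\theta)$ avoids w.p.~1 the ends of segments and the exceptional points of
Lemma~\ref{lem:move}. The bound within one segment then gives (ii). Finally, if
$\sigma$ is small, $s(\theta)$ stays on the root segment for all $\theta$. This
proves the last assertion.
\end{proof}

For a representation of a Markovian network, let $\Lambda_T$ be the supremum of
$|\partial\ell_x(t)|$ over all states $x$ and rational times $t\le T$.

\begin{theorem}\label{thm:pos}
Every Markovian network has a representation which is unbiased at every $\theta$,
and in which $\partial f_T\to F'(\theta)$ w.p.~1 as $T\to\infty$, for every
$\theta$ and $r$. If the network is $k$-contractible, the representation can be
chosen so that, for $1<p<p_k$,
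$$
\E\Lambda_T^p=O(T^p),\qquad\text{and}\qquad
\E|\partial f_T-F'(\theta)|^p=O(T^{1-p})\quad\text{if also }p\le2.
$$
For $k=1$, the occupation times belong to $\mathcal D$, and the mean square error
is $O(1/T)$.
\end{theorem}

\begin{proof}
Every network is $k$-contractible with $k=|\mathbf S|-1$. Indeed, one such move
erases a simple cycle, or replaces a simple path by any other with the same ends.

Add a state $z$ and an arc $(o,z)$ of rate $1/\pi_\theta(o)$. Take independent
copies of the representation of Lemma~\ref{lem:tree}, and call them blocks. Their
concatenation, with $z$ omitted, has the law of the network. The mean time a block
spends in $o$ is $\pi_\theta(o)$, and so the mean time it spends in $x$ is
$\pi_\theta(x)$. Let $D_n$ be the length of the $n$th block, $R_n$ the integral of
$r$ over it, and $\lambda_n$ its variable $\lambda_\theta$. Then $\E D_n=1$ and
$\E R_n=F(\theta)$, and dominated convergence gives
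\begin{equation}\label{eq:means}
\E\,\partial D_n=0,\qquad\E\,\partial R_n=F'(\theta).
\end{equation}

Let $\nu$ be the first $n$ with $D_1+\cdots+D_n>T$ at the given $\theta$. If the
first $\nu$ blocks of $X^{\theta'}$ are replaced by those of $X^\theta$, the result
agrees with $X^\theta$ on $[0,T]$. Therefore
\begin{equation}\label{eq:dom}
d_T(X^{\theta'},X^\theta)\le|\theta'-\theta|\sum_{n\le\nu}\lambda_n .
\end{equation}
With probability 1, the time $T$ is interior to a visit, say the $m$th, and
\begin{equation}\label{eq:ipa}
\begin{split}
T\,\partial f_T&=\sum_{i<m}\bigl(r(x_i)-r(X(T))\bigr)\partial a_i\\
&=\sum_{n\le\nu}\partial R_n-r(X(T))\sum_{n\le\nu}\partial D_n+O(\lambda_\nu).
\end{split}
\end{equation}
Unbiasedness follows from (\ref{eq:dom}) and Wald's identity. Since $\nu/T\to1$ and
$\lambda_n/n\to0$ w.p.~1, convergence follows from (\ref{eq:means}),
(\ref{eq:ipa}) and the strong law.

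For the moments we use the following facts on stopped sums of independent,
identically distributed variables $Y_n$ \cite[Chapters~1 and~2]{Gut09}. For
$p\ge1$, we have $\E\nu^p=O(T^p)$ and
$\E|\sum_{n\le\nu}Y_n|^p\le C\,\E|Y_1|^p\,\E\nu^p$. If $\E Y_1=0$ and $p\le2$, then
$\E\nu^p$ in the last bound may be replaced by $\E\nu$. The first bound and
(\ref{eq:dom}) give the estimate of $\Lambda_T$. Apply the second to
$\partial R_n-F'(\theta)$, $\partial D_n$ and $D_n-1$. The last block contributes
$\E(\lambda_\nu^p+D_\nu^p)\le C\E\nu$. Thus $\E|\nu-T|^p=O(T)$, and (\ref{eq:ipa})
gives the error estimate.

For $k=1$, define $\nu$ through $\inf_\theta D_n$ instead of $D_n$. Then
(\ref{eq:dom}) provides an integrable Lipschitz constant on all of $\Theta$.
\end{proof}

The obstruction to a good estimate is a feature of the walk which no move can
alter, and whose probability depends on $\theta$. Let $H$ be a function on the
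walks starting at $o$, with values $0$ and $1$. Denote by $H_t$ its value on the
walk of $X$ up to time $t$.

\begin{theorem}\label{thm:neg}
Let $H$ be constant on $k$-classes. Suppose that the probability that $H_t$ changes
after time $T$ is at most $Ce^{-bT}$, uniformly in $\theta$, for some $b>0$. Then
$u(\theta)=\Prob\{\lim H_t=1\}$ is continuously differentiable. If
$u'(\theta)\ne0$, every representation which is unbiased at $\theta$ satisfies, for
all large $T$,
\begin{align*}
\E\Lambda_T^p&\ge e^{cT}\qquad\text{if }p>1+1/k,\\
\sup_{x,\ t\le T}\E|\partial\ell_x(t)|^p&\ge e^{cT}\qquad\text{if }p>1+2/k.
\end{align*}
In particular, $\sup_{x,\,t\le T}\operatorname{Var}\partial\ell_x(t)\ge e^{cT}$ if
$k\ge3$.
\end{theorem}

\begin{proof}
For $t\le t'\le t+1$, the martingale property of the score gives
$$
|\partial\,\E H_{t'}-\partial\,\E H_t|=|\E[(H_{t'}-H_t)S_{t'}]|
\le C\sqrt{t+1}\,e^{-bt/2}.
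$$
Hence $\partial\,\E H_t$ converges uniformly, and its limit is $u'$.

Put $\eps=e^{-bT/(k+1)}$. Call a trajectory good if it is $\eps$-sparse on $[0,T]$
and $H_t$ is constant on $[T-1,T]$. The complementary event $B$ has probability at
most $CT\eps^{k+1}$. Two good trajectories with different values of $H_T$ satisfy
$d_T\ge\eps/(8k+12)$. Otherwise, by Lemma~\ref{lem:rigid}, their walks would be
$k$-equivalent at some time in $[T-1,T]$.

Let $L$ be the vector of all occupation times on a rational grid in $[0,T]$ of
mesh at most $\eps/(16k+24)$, chosen so that $L$ has at most $CT/\eps$ components.
The vectors $L$ of two such trajectories are at least $c\eps$ apart in the maximum
norm. Separate the two sets by a function of the distance in this norm and mollify
it, which does not increase its Lipschitz constant. We obtain a smooth $\varphi$
with values in $[0,1]$ and $|\nabla\varphi|\le C/\eps$, where $C$ does not depend
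on the dimension. On good trajectories, $\varphi(L)=H_T$ and $\nabla\varphi(L)=0$.

Since $|\partial\,\E\varphi(L)-\partial\,\E H_T|\le\E[|S_T|;B]\to0$, for large $T$
we have
$$
\tfrac12|u'(\theta)|\le|\partial\,\E\varphi(L)|
\le\frac C\eps\Bigl(\E\max_j|\partial L_j|^p\Bigr)^{1/p}(T\eps^{k+1})^{1-1/p}.
$$
Thus $\E\max_j|\partial L_j|^p\ge cT^{1-p}\eps^{k+1-kp}$, which gives the first
bound. Division by the number of components gives
$\max_j\E|\partial L_j|^p\ge cT^{-p}\eps^{k+2-kp}$, and hence the second. The
statement on the variance follows because
$\E\,\partial\ell_x(t)=\E[\ell_x(t)S_t]=O(T^{3/2})$.
\end{proof}

These results describe what IPA can achieve. The lower bounds do not restrict other
methods, such as likelihood ratios. The construction of Theorem~\ref{thm:pos} uses
$\pi_\theta(o)$ and the masses $M(e)$, and we make no claim about its computational
cost.

\section{Applications}\label{sec:app}

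We first return to the multiclass network of Example~\ref{ex:line}.

\begin{theorem}\label{thm:line}
The network of Example~\ref{ex:line} is $K$-contractible. Hence, for $K=1$, it has
an unbiased estimate $\partial f_T$ with mean square error $O(1/T)$, however the
rates depend on $\theta$.

Let $K\ge2$ and $\theta=\mu_1$. If $p<K/(K-1)$, some unbiased representation has
$\E\Lambda_T^p=O(T^p)$. If $p>K/(K-1)$, every unbiased representation has
$\E\Lambda_T^p\ge e^{cT}$ for large $T$. If $K\ge4$, every unbiased representation
also has $\sup_{x,\,t\le T}\operatorname{Var}\partial\ell_x(t)\ge e^{cT}$ for large
$T$.
\end{theorem}

\begin{proof}
Consider a walk from $x$ to $o$. Each event belongs to the passage of a customer
through the line. Order the passages by entry, beginning with those in progress at
$x$. Suppose that an event of a later passage directly precedes one of an earlier
passage. The latter event is a service completion. Since there is no overtaking,
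the former is an entry, or a completion at an earlier station. The two events
commute, and their interchange is a $1$-move.

We may thus sort the events by passage. The passages in progress at $x$ then empty
the line in a way determined by $x$. Each further passage is a closed walk at $o$
with $K+1$ arcs, and a $K$-move erases it. This proves contractibility.

Now take two walks with the same ends and at most $K$ arcs. Each customer moves on
a cycle of $K+1$ positions, so the ends determine its number of steps. The same
customers therefore enter the line in both walks. None of them has time to leave it
again, so their order of entry can be read from the final state. Hence the order of
entries is invariant under $(K-1)$-moves. Let $H=1$ if the first customer to enter
is customer $1$, and $H=0$ otherwise. Then $u=\mu_1/\sum_i\mu_i$, and it remains to
apply Theorem~\ref{thm:pos} with $k=K$ and Theorem~\ref{thm:neg} with $k=K-1$.
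\end{proof}

Even for $K=1$, this network lies outside the condition of \cite{Glas92} when
$N\ge3$. The queues $(1,2)$ and $(1,3)$ have a common predecessor, but no common
successor.

Next we allow infinite buffers. The construction below is simpler than the tree, but
gives only a first moment. It uses a Poisson representation in the manner of
Ferguson and Klass \cite{Ferg72}.

\begin{theorem}\label{thm:open}
Let a Markovian network have countably many states, each with finitely many outgoing
arcs. Suppose that $c\le q_\theta(x)\le C$ and $|\partial\ln q_\theta(x,y)|\le C$,
and that the number $J$ of jumps in an excursion from $o$ satisfies
$\sup_\theta\E J^3<\infty$. Then some representation is unbiased at every $\theta$,
and has $\partial f_T\to F'(\theta)$ w.p.~1 for every bounded $r$.
\end{theorem}

\begin{proof}
Let $P_\theta(w)$ be the probability that an excursion has the walk $w$, with
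$j=j(w)$ interior visits. Then $|\partial P_\theta(w)|\le CjP_\theta(w)$. By the
moment condition, the mean cycle time is continuously differentiable, and so is
$\pi_\theta(o)$. Put $n_\theta(w)=\pi_\theta(o)q_\theta(o)P_\theta(w)$.

For each $w$, take an independent Poisson process of points $(u,y)$ of unit
intensity on $[0,1]\times(0,\infty)$, marked by variables $Z,d$ as in
Lemma~\ref{lem:move}. A block is a stay in $o$ of length $\pi_\theta(o)$. For each
point with $y<n_\theta(w)$, interrupt it at the fraction $u$ by the excursion $w$
with holding times
\begin{equation}\label{eq:poisson}
a_i=V^{1/j}Zd_i/q_\theta(x_i),\qquad V=1-y/n_\theta(w).
\end{equation}
The other points get the holding times zero. Since $V$ is uniform for a point which
is present, independent blocks concatenate to a representation, with $\E D_n=1$ and
$\E R_n=F(\theta)$. We have $\sum_w\sup_\theta n_\theta(w)<\infty$, because
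$\sum_w|\partial n_\theta(w)|$ is bounded. So only finitely many points are ever
present, and the holding times are differentiable w.p.~1 at each $\theta$.

Their difference quotients also converge in mean, in the norm $|\cdot|$. For one
$w$, the points present at $\theta$ are dominated through (\ref{eq:root}), and the
others contribute $O(|h|^{1/j})$. Moreover, differentiation of (\ref{eq:poisson})
shows that the expected sum of $|\partial a_i|$ over the points of type $w$ is at
most $Cj^2n_\theta(w)$. Hence the walks with $j>m$ contribute at most $C/m$,
uniformly in $\theta$ and $h$.

This yields (\ref{eq:means}). As each block has length at least $c$, the difference
quotients of the occupation times are uniformly integrable, and the representation
is unbiased. Convergence follows from (\ref{eq:ipa}), with the sum of
$|\partial a_i|$ over the $n$th block in place of $\lambda_n$.
\end{proof}

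This construction leads to a procedure which can be added to an ordinary simulation
and needs no knowledge of $\pi_\theta$.

\paragraph*{Algorithm 1}
\begin{list}{}{}
\item[Step (i).] Simulate a number of excursions from $o$. Assign $g_i=0$ to each
visit to $o$.
\item[Step (ii).] After an excursion $w$ with $j$ interior visits, compute
$A=\sum_iq_\theta(x_i)a_i$ over these visits, draw a standard exponential $\zeta$,
and assign to them
$$
g_i=a_i\Bigl(\frac{(1+\zeta/A)^j-1}{j}\,\partial\ln[q_\theta(o)P_\theta(w)]
-\partial\ln q_\theta(x_i)\Bigr).
$$
\item[Step (iii).] If the run has length $T$, return
$T^{-1}\sum_i(r(x_i)-f_T)g_i$.
\end{list}

To verify the algorithm, use blocks which spend unit time in $o$. In
(\ref{eq:poisson}), the variable $Z-A$ is standard exponential and independent of the
holding times, and $V=(A/Z)^j$. So the $g_i$ have the same joint law with the
trajectory as the derivatives $\partial a_i$. By the strong law, the output converges
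w.p.~1 to $(\E\,\partial R_n-F\,\E\,\partial D_n)/\E D_n=F'(\theta)$.

Finally, for a given terminating graph the classes in (\ref{eq:crit}) can be found by
enumeration. No comparable test exists for long runs.

\begin{theorem}\label{thm:undec}
Consider finite Markovian networks in which each rate is either $1$ or
$\theta\in(0,1)$. No algorithm can distinguish between the following cases, even if
one of them is known to hold:
\begin{list}{}{}
\item[{\rm(i)}] at every $\theta$, some unbiased representation has
$\E|\partial f_T-F'(\theta)|^2=O(1/T)$ for all $r$;
\item[{\rm(ii)}] at some $\theta$, every unbiased representation has
$\sup_{x,\,t\le T}\operatorname{Var}\partial\ell_x(t)\ge e^{cT}$ for large $T$.
\end{list}
\end{theorem}

\begin{proof}
By the theorem of Adian and Rabin \cite{Rabi58}, no algorithm decides whether a finite
presentation defines the trivial group. From a presentation of a group $G$, construct
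a finite connected simplicial complex of dimension at most $2$ with fundamental group
$G$, and subdivide it barycentrically eight times. Along a path of at most eight
edges, each original barycentric coordinate varies by at most $8(2/3)^8<1/3$. Such a
path lies in the open star of an original vertex, and is contractible if it is closed.

Take the network of Example~\ref{ex:line} with $K=1$ and $N=3$, and let $s$ be the
state with queue $(1,2,3)$. A return to $s$ in this network takes at least six steps,
since every customer has to leave and enter again. Attach two copies of the complex at
$s$, each by a vertex, and call their union $\Gamma$. Turn each edge of $\Gamma$ into
two opposite arcs. The arcs from $s$ into the first copy get the rate $\theta$, and all
other arcs get the rate $1$.

Suppose that $G$ is trivial. Then any two walks in $\Gamma$ with the same ends are
related by cancelling or inserting reversed steps and by moving across triangles.
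These are $1$-moves. Together with Theorem~\ref{thm:line}, this shows that the network
is $1$-contractible, and (i) holds by Theorem~\ref{thm:pos}.

Suppose that $G$ is not trivial. Each completed stay in $\Gamma$ begins and ends at
$s$, and defines an element of the free product $G*G$. Let $H=1$ if some completed stay
has a nontrivial element and the first such element lies in the first factor. Let
$H=0$ otherwise.

A walk with at most four arcs cannot leave $\Gamma$ and return, so it meets $\Gamma$ in
at most one subwalk. Take two such walks with the same ends. If both ends are outside
$\Gamma$, these subwalks are absent or contractible. Otherwise they have the same ends,
and are homotopic because together they have at most eight edges. Hence $H$ is constant
on $3$-classes.

The time until a nontrivial stay is completed has an exponential tail, uniformly on
compact subintervals of $(0,1)$. Clearly $u(\theta)>0$. The stays are independent and
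identically distributed. Each enters the first copy with probability $O(\theta)$, and is
nontrivial with probability at least $c$. Therefore $u(\theta)\to0$ as $\theta\to0$, and
$u'(\theta)\ne0$ for some $\theta$. Theorem~\ref{thm:neg} with $k=3$ gives (ii).
\end{proof}

\end{document}
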